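# Noisy Adjacency Matrices Are Universal for Locally Private Polynomial Statistics of Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for edge local differential privacy (edge-LDP) trade accuracy against rounds, bias, privacy parameters and trust in the data collector. We study these trade-offs on weighted graphs in which each edge is held by one user. Let $f$ be any polynomial of constant degree $k$ in the $N$ edge weights, possibly vector-valued. Suppose some protocol estimates $f$ with error $\alpha$ on all weighted graphs. It may be biased, use any number of rounds, and be private only in honest executions, with any constant $\epsilon$ and a small constant $\delta$.

We convert it into an unbiased **$k$-round** protocol in which users only publish **noisy adjacency matrices**. The new protocol is $(\epsilon,\delta)$-private against a malicious collector, for any target $\epsilon$ and $\delta>0$, and has error $\alpha\cdot\mathrm{poly}(\log(N/\delta)/\epsilon)$. We also give a version for pure privacy. The number of rounds is optimal: for every $k$, some statistic of degree $k$ has polynomially larger error in $k-1$ rounds.

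**Table 1: Comparison with the Closest Results.** Here $n$ is the number of nodes and $\epsilon$ is constant. A pattern has $h$ nodes and $k$ edges.

| Algorithm | Statistic | Inputs | Rounds | Error guarantee |
|---|---|---|---|---|
| Guo et al. [1] | triangles, quadrangles | binary or weighted | 1 or 2 | variance formulas for specific estimators |
| LNC [2] | pattern count | binary | 2 | $O(n^{h-3/2})$, optimal |
| PC [2] | connected pattern count | binary, maximum degree $d$ | $k+2$ | $\tilde O(\sqrt n\,d^{h-2})$, near-optimal |
| **Ours** | **every polynomial map of degree $k$** | weighted, one holder per edge | **$k$ (tight)** | **near-optimal for each statistic, in every norm** |

## 1 Introduction

Many quantities in graph analytics are low-degree polynomials in the edge weights. Examples are subgraph counts, counts weighted by public attributes, the vector of per-node triangle counts, the matrix $A^2$, and the intensity of circular payments in a financial network.

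Guo et al. [1] proposed the noisy adjacency matrix (NAM) as a common basis for estimating such quantities under edge-LDP. Users publish an unbiased noisy copy of the matrix, and estimation becomes algebra. They also defined edge-LDP for weighted directed graphs, where each user holds her outgoing weights.

Their most accurate algorithms go beyond publishing a NAM. Users compute statistics in a second round and accept some bias from projection and clipping. One variant calibrates its noise to typical first-round data, using a notion called differential privacy on randomized data (DPRD). That guarantee averages over honestly generated messages, so it does not by itself cover a collector who forges them.

How much accuracy can such freedoms buy? Existing answers pair an algorithm with a lower bound for a particular family of statistics. We answer the question for all polynomial statistics in the weighted model of [1], by a reduction that does not need to know the optimal error.

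**Our Contributions.**

- **Universality of NAM.** Once noise may be dependent within a row, $k$ adaptive NAM releases match every protocol for a degree-$k$ statistic up to a polylogarithmic factor (Theorems 1 and 2). The estimator is unbiased, has an exact variance formula, and is private against a malicious collector.
- **Privacy Amplification.** A protocol with constant $\epsilon_0$ and small constant $\delta_0$ can be made $(\epsilon,\delta)$-private. Its error grows by a factor $\mathrm{poly}(\log(1/\delta)/\epsilon)$, independent of the graph size (Theorem 5). The original protocol may even reveal a small constant fraction of the edges.
- **A Tight Round Bound.** For every $k$, some degree-$k$ statistic needs all $k$ rounds. This holds even for binary undirected graphs (Theorem 6).

## 2 Related Work

**Private Subgraph Counting.** Imola et al. [3] gave one-round and two-round triangle algorithms, and Eden et al. [4] proved lower bounds. Hu et al. [5] treated acyclic patterns. The strongest results are those of Chen and Peng [2], shown in Table 1, which also separate one round from two. Their algorithms write a count as a public prediction plus estimated corrections, and our Algorithm 1 has a similar telescoping form. Their optimality proofs match explicit rates for pattern counts, whereas we transform an arbitrary protocol. Their algorithms are efficient and exploit sparsity, which ours do not.

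**Interaction.** For general locally private tasks, interaction can give exponential savings [6, 7]. If each party holds a single bit, non-interactive randomized response is optimal [8]. McGregor et al. [9] observed that independent inputs remain independent and unpredictable given a private transcript, and used this for lower bounds. We use the same observation to construct noise distributions.

**Additive Noise.** For linear queries in the central model, data-independent noise is essentially optimal [10, 11]. Our theorem extends this principle to nonlinear queries and interacting parties.

**Amplification.** Bun et al. [12] amplify privacy for statistical tasks by using more samples. A recent transformation [13] amplifies pure privacy while preserving constant correlation with a hidden direction. We keep the dataset fixed and preserve additive error. We borrow random self-reduction of polynomials [14], masking against noisy leakage [15], and the classical smoothing estimate for the Radon transform [16].

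## 3 Preliminaries

### 3.1 Notations

There are $N\ge3$ weights, partitioned into sets $E_1,\dots,E_n$. User $u$ holds the weights in $E_u$, which we call her row. We rescale weights from $[0,1]$ to $[-1,1]$, so an input is $x\in[-1,1]^N$. Two inputs are *neighbors* if they differ in one coordinate.

Taking $E_u$ to be the outgoing edges of $u$ gives the weighted model of [1]. Other partitions give undirected graphs with each edge assigned to one endpoint, the two-party model ($n=2$), and the central model ($n=1$).

A *degree-$k$ statistic* is a polynomial map $f$ of degree at most $k$ from $\mathbb R^N$ to a finite-dimensional normed space. We write $C_k$ for constants that depend only on $k$ and may change between occurrences.

### 3.2 Differential Privacy on Graphs

Two laws $\mu,\mu'$ are *$(\epsilon,\delta)$-close* if $\mu(S)\le e^\epsilon\mu'(S)+\delta$ for all events $S$, and vice versa. We use basic composition: the parameters of adaptively composed mechanisms add [17].

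A *protocol* has finitely many rounds. In each round the collector posts a message, and then the users post messages simultaneously. A message may depend on its sender's input and private coins, and on everything posted earlier. Finally, the collector posts an output. The *transcript* is everything posted. Messages lie in standard Borel spaces.

**Definition 1.** A protocol is *$(\epsilon,\delta)$-private* if its honest transcripts on neighboring inputs are $(\epsilon,\delta)$-close. It provides *strict $(\epsilon,\delta)$-edge LDP* if this holds for changes to an honest user's row however the collector and the other users behave.

The first notion is the weaker one, and it is what the DPRD composition theorem of [1] provides. We assume the first notion and deliver the second.

**Proposition 1** (Rectangle property; see [9]). *If the users' inputs are independent, then their inputs and coins remain independent across users given any prefix of the transcript.*

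Indeed, once earlier messages are fixed, each new message conditions only one factor of a product law.

### 3.3 Utility Metrics

A protocol with output $\hat f$ has *error* $\alpha$ if its mean squared error (MSE) $\mathbb E\|\hat f-f(x)\|^2$ is at most $\alpha^2$ for every $x\in[-1,1]^N$.

## 4 Estimation from Noisy Adjacency Matrices

### 4.1 Noisy Adjacency Matrix

The NAM of [1] has independent entries. We require only independent rows. The difference already matters for the total weight: summing independent Laplace entries gives MSE of order $n^2$, while one noisy sum per row gives order $n$.

**Definition 2.** The law of a random vector $Z_u\in\mathbb R^{E_u}$ with finite mean is *$(\epsilon,\delta)$-admissible* if $Z_u$ and $Z_u+te_i$ are $(\epsilon,\delta)$-close for all $i\in E_u$ and $|t|\le2$.

In each round of a *NAM protocol*, the collector announces a noise law for each user. User $u$ checks that her law is admissible and stays silent otherwise. She then draws fresh noise $Z_u$ and posts $Y_u=x_u-Z_u$.

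The noise law is public, so $Y+\mathbb EZ$ is an unbiased noisy adjacency matrix. By composition, $k$ rounds with $(\epsilon,\delta)$-admissible noise provide strict $(k\epsilon,k\delta)$-edge LDP. Our main results are as follows.

**Theorem 1** (Universality). *For every $k$ there is $\delta_k>0$ with the following property. Suppose a degree-$k$ statistic $f$ has an $(\epsilon_0,\delta_k)$-private protocol with error $\alpha$. Then, for all $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$, it has an unbiased $k$-round NAM protocol with strict $(\epsilon,\delta)$-edge LDP and error*
$$\alpha\left(\frac{e^{\epsilon_0}\ln(N/\delta)}{\epsilon}\right)^{C_k}.$$

**Theorem 2** (Pure privacy). *Suppose a degree-$k$ statistic has an $(\epsilon_0,0)$-private protocol with error $\alpha$, where $\epsilon_0>0$. Then it has unbiased $k$-round NAM protocols with the following guarantees.*

1. *Strict $(C_k\epsilon_0,0)$-edge LDP and error $C_k(1+\epsilon_0^{-1}\ln N)^k\alpha$.*
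2. *If $\epsilon_0\le16^{-k}/(16k)$, then for any $\epsilon\in(0,1]$, strict $(\epsilon,0)$-edge LDP and error $(\epsilon^{-1}\ln N)^{C_k}\alpha$.*

### 4.2 The $k$-Round Algorithm

Each round lowers the degree of the statistic by one, while nearly preserving its value at the true input.

> **Algorithm 1: Degree Descent**
>
> Set $f_k=f$. For $j=k,k-1,\dots,1$:
>
> 1. Let $P_j$ be the homogeneous part of $f_j$ of degree $j$.
> 2. The collector announces a law $\nu_j$ that is a product of admissible row laws.
> 3. The users draw $Z_j\sim\nu_j$ and post $Y_j=x-Z_j$.
> 4. The collector forms the polynomial $f_{j-1}(z)=f_j(z)-P_j(z-Y_j)+\mathbb E_{\nu_j}P_j$.
>
> Return the constant $f_0$.

**Theorem 3.** *Let $\Delta_j=P_j(Z_j)-\mathbb E_{\nu_j}P_j$, and suppose each $\Delta_j$ is square-integrable. Algorithm 1 returns the unbiased estimate $f(x)-\sum_j\Delta_j$. For a Euclidean norm, its MSE equals $\sum_j\mathbb E\|\Delta_j\|^2$.*

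It remains to find admissible noise under which $P_j$ is nearly constant.

### 4.3 Generating the Noise

**Key Idea.** The collector draws artificial Laplace data $Z$ and simulates a private protocol for $P_j(Z)$, playing every role itself. Consider the posterior law of $Z$ given the simulated transcript.

- The protocol is accurate, so $P_j$ is concentrated under the posterior.
- The protocol is private, so the posterior is admissible.
- By Proposition 1, the posterior has independent rows.

The collector announces this posterior as $\nu_j$. All of the original interaction takes place inside the simulation.

To obtain protocols for the polynomials $P_j$, we polarize $f$. Write $\bar x=(x,1)$, and let $T$ be the symmetric $k$-linear map on $\mathbb R^{N+1}$ with
$$f(x)=T(\bar x,\dots,\bar x).$$

**Definition 3.** A *$T$-protocol* estimates $T(w_1,\dots,w_k)$ for $w_1,\dots,w_k\in[-1,1]^{N+1}$. The last coordinates are public. For $i\le N$, the holder of weight $i$ holds position $i$ of all $k$ vectors. Two inputs are neighbors if they differ only at one position $i\le N$, in any number of the vectors.

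**Proposition 2.** *An $(\epsilon,\delta)$-private protocol for $f$ with error $\alpha$ yields a $(4^k\epsilon,4^k\delta)$-private $T$-protocol with error $C_k\alpha$.*

**Theorem 4.** *Suppose there is an $(\epsilon,\delta)$-private $T$-protocol with error $\alpha$, where $\epsilon>0$ and $0\le\delta\le\frac14$. Then the laws in Algorithm 1 can be chosen so that it is unbiased, provides strict $(C_k\epsilon,\,C_ke^{C_k\epsilon}N\delta)$-edge LDP, and has error $C_k(1+\epsilon^{-1}\ln N)^k\alpha$.*

## 5 Privacy Amplification on Randomized Data

### 5.1 Key Challenge

Theorem 4 weakens both privacy parameters, so we must strengthen them first. Shrinking the data does not help, because a protocol may react as strongly to a tiny change as to a large one. Subsampling edges can add polynomially larger error.

We instead run the given $T$-protocol $Q$ on randomly masked inputs and recombine the answers by multilinearity. All runs of $Q$ use independent coins. Each user draws her own coordinates of every mask privately, and the last coordinate of every mask is zero.

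### 5.2 Random Projection

**Key Idea.** After a private protocol runs on two random masks, each pair of mask entries has a bounded posterior density, apart from a small mass. This density may be very rough. Its projection in a random direction, however, barely changes under a small shift.

> **Algorithm 2: Random Projection**, with parameter $\theta\in(0,1]$
>
> 1. For each $r\le k$, draw masks $U_r,V_r$ with independent entries uniform on $[-1,1]$. The collector posts an independent uniform angle $\phi_r\in[0,\pi)$.
> 2. The users post $Y_r=(\theta w_r+U_r\cos\phi_r+V_r\sin\phi_r)/3$.
> 3. Substitute $w_r=(3Y_r-U_r\cos\phi_r-V_r\sin\phi_r)/\theta$ into $T$. Estimate each of the $3^k$ terms with $Q$, and return the resulting linear combination.

**Proposition 3.** *If $Q$ is $(\epsilon_1,\delta_1)$-private with error $\alpha$, then Algorithm 2 has error $(5/\theta)^k\alpha$ and is $(0,\beta)$-private, where*
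$$\beta=k\left(2e^{3^k\epsilon_1}\sqrt\theta+3^k\delta_1\right).$$

### 5.3 Noise Sharing

**Key Idea.** Hide each weight under a sum of $L$ masks. Any one mask can absorb a change in the weight. A run of $Q$ whose privacy fails removes at most $k$ of these $L$ options, so many failures must occur before privacy is lost.

> **Algorithm 3: Noise Sharing**, with targets $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$
>
> Set $q=\lceil\log_2(1/\delta)\rceil$, $L=\lceil4kq/\epsilon\rceil$, $\lambda=4k/\epsilon$, $B=2+\lambda\ln(2kL/\delta)$ and $H=1+LB$.
>
> 1. For $r\le k$ and $1\le l\le L$, draw a mask $\xi_{r,l}$ with independent $\mathrm{Lap}(\lambda)$ entries conditioned to lie in $[-B,B]$.
> 2. The users post $W_{r,0}=(w_r+\sum_l\xi_{r,l})/H$. They keep $W_{r,l}=-\xi_{r,l}/H$ private.
> 3. For each $b\in\{0,\dots,L\}^k$, run $Q$ on $(W_{1,b_1},\dots,W_{k,b_k})$. Return $H^k$ times the sum of the answers.

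**Proposition 4.** *If $Q$ is $(0,\beta)$-private with error $\alpha$ and $\beta\le1/(2k(L+1)^k)$, then Algorithm 3 is $(\epsilon,\delta)$-private with error $(H(L+1))^k\alpha$.*

Alternating the two algorithms gives the amplification theorem.

**Theorem 5.** *For every $k$ there is $\delta_k^\circ>0$ with the following property. For all $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$, an $(\epsilon_1,\delta_k^\circ)$-private $T$-protocol with error $\alpha$ yields an $(\epsilon,\delta)$-private $T$-protocol with error $\alpha\,(e^{\epsilon_1}\ln(2/\delta)/\epsilon)^{C_k}$.*

For pure privacy, one mask per argument suffices when the starting budget is small.

**Proposition 5.** *If $\epsilon\le4^{-k}/(16k)$, an $(\epsilon,0)$-private $T$-protocol with error $\alpha$ yields an $(\epsilon/2,0)$-private $T$-protocol with error $C_k\alpha$.*

### 5.4 Utility Discussion

By Theorem 1, the optimal error of a degree-$k$ statistic changes by at most a $\mathrm{polylog}(N)$ factor under all of the following changes together:

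- raising the number of rounds from $k$ to any finite number;
- raising $\epsilon$ from $1/\mathrm{polylog}(N)$ to $O(\log\log N)$;
- raising $\delta$ from $1/\mathrm{poly}(N)$ to the constant $\delta_k$;
- allowing bias, arbitrary messages, and privacy only in honest executions.

In particular, a lower bound against unbiased $k$-round NAM protocols extends to all these protocols, up to the same factor.

**Scope.** The protocol being transformed must be accurate on all weighted inputs. We do not claim to match protocols that rely on sparse or binary inputs, or on two endpoints holding identical copies of an edge. The reduction is information-theoretic: the constants $C_k$ are large, and the noise laws need not have short descriptions or efficient samplers.

## 6 Necessity of $k$ Rounds

**Theorem 6.** *Let $k\ge1$ and $s\ge3$ be integers, and let $D=s^{2^k-1}$. There is a real degree-$k$ statistic on $N\le2D$ weights with the following properties.*

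1. *For $\epsilon\in(0,1]$, a $k$-round protocol with strict $(\epsilon,0)$-edge LDP has MSE at most $(33/\epsilon^2)^kD/s$.*
2. *For every $\epsilon>0$ there is $c=c(k,\epsilon)>0$ such that every $(\epsilon,c)$-private protocol with fewer than $k$ rounds has MSE at least $cD$ on some input in $\{-1,1\}^N$.*

*Both statements also hold for a realization in an undirected graph where both endpoints know each edge.*

For fixed $k$ and $\epsilon$, the $k$-th round therefore improves the MSE by a factor $\Omega(N^{1/(2^k-1)})$.

## 7 Conclusion

For polynomial statistics of weighted graphs with one holder per edge, publishing noisy adjacency matrices is nearly optimal among all interactive protocols. Degree $k$ requires at most $k$ rounds, and sometimes exactly $k$. Two questions remain open: whether the same holds when both endpoints know each edge, and when near-optimal noise laws can be found efficiently.

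## References

[1] J. Guo, Y. Zhou, G. Luo, C. Li, Y. Hu. Locally private subgraph counting via noisy adjacency matrix and differential privacy on randomized data. arXiv:2507.06508.

[2] X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.

[3] J. Imola, T. Murakami, K. Chaudhuri. Locally differentially private analysis of graph statistics. USENIX Security, 2021.

[4] T. Eden, Q. C. Liu, S. Raskhodnikova, A. Smith. Triangle counting with local edge differential privacy. arXiv:2305.02263.

[5] Y. Hu, K. Wang, W. Dong. Acyclic graph pattern counting under local differential privacy. arXiv:2603.19671.

[6] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[7] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA, 2020.

[8] P. Kairouz, S. Oh, P. Viswanath. Secure multi-party differential privacy. NIPS, 2015.

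[9] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

[10] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC, 2012.

[11] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

[12] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.

[13] Pure privacy for structured problems in polynomial time. arXiv:2612.34609.

[14] D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. STACS, 1990.

[15] E. Prouff, M. Rivain. Masking against side-channel attacks: A formal security proof. EUROCRYPT, 2013.

[16] F. Natterer. *The Mathematics of Computerized Tomography.* Wiley, 1986.

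[17] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

## Appendix A. Proofs of Statements

We bound the error of a linear combination of estimates by Minkowski's inequality. We also use the fact that closeness of laws is preserved by post-processing and by averaging over a common random variable.

### A.1 Proof of Theorem 3

The degree-$j$ part of $z\mapsto P_j(z-Y_j)$ is $P_j$. Hence $\deg f_{j-1}\le j-1$, and $f_0$ is constant. At the true input, $x-Y_j=Z_j$, so $f_{j-1}(x)=f_j(x)-\Delta_j$. Summing over $j$ gives the stated output.

Each $\Delta_j$ has mean zero given the earlier rounds and $\nu_j$. The estimate is therefore unbiased. For a Euclidean norm, the $\Delta_j$ are orthogonal in $L^2$, which gives the MSE. ∎

### A.2 Proof of Proposition 2

Write $w_r=(v_r,c_r)=\bar v_r+(c_r-1)\bar0$. Expanding gives $2^k$ terms $T(\bar y_1,\dots,\bar y_k)$ with $y_r\in\{v_r,0\}$. Their coefficients are public and have magnitude at most $2^k$. By the polarization identity,
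$$T(\bar y_1,\dots,\bar y_k)=\sum_{\emptyset\ne S\subseteq[k]}(-1)^{k-|S|}\frac{|S|^k}{k!}\,f\Big(\frac1{|S|}\sum_{r\in S}y_r\Big).$$
There are at most $4^k$ evaluation points in total. Each lies in $[-1,1]^N$, and its $i$-th coordinate depends only on position $i$ of the input. Run the given protocol at each point and apply composition. ∎

### A.3 Proof of Theorem 4

Let $Q$ be the given $T$-protocol. Set
$$M=2^{k(k+1)/2},\qquad\lambda=2/\epsilon,\qquad R=\lambda(3\ln N+\epsilon)\ge\max(2,\lambda).$$

**Step 1: A bound on $T$.** Let $w,w'$ be neighbors with $a=\|T(w)-T(w')\|>0$. Consider the event that the output of $Q$ is at distance less than $a/2$ from $T(w)$. Markov's inequality and privacy give
$$1-4\alpha^2/a^2\le4e^\epsilon\alpha^2/a^2+\tfrac14,$$
so $a\le4e^{\epsilon/2}\alpha$. If some $w_r$ has last coordinate zero, then $N$ neighbor steps turn it into the zero vector. By homogeneity, all such tuples satisfy
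$$\|T(w_1,\dots,w_k)\|\le4Ne^{\epsilon/2}\alpha\prod_r\|w_r\|_\infty.\tag{1}$$

**Step 2: The form of $P_j$.** We claim that $f_j(z)$ is a constant plus at most $M$ terms
$$\pm T(v_1,\dots,v_{k-h},\bar z,\dots,\bar z),\qquad1\le h\le j,$$
where each $v_r$ is one of $\bar Y_k,\dots,\bar Y_{j+1}$. For $j=k$ there is one term.

Given such a representation, $P_j(z)$ is the sum of the terms with $h=j$, with $\bar z$ replaced by $(z,0)$. Since $(z-Y_j,0)=\bar z-\bar Y_j$, each term of $P_j(z-Y_j)$ expands into $2^j$ terms. One cancels the corresponding term of $f_j$, and the others contain fewer copies of $\bar z$. The number of terms thus grows by a factor of at most $2^j$, which proves the claim.

**Step 3: The simulation.** Fix $j$ and the earlier rounds. Let $m_j=\max(1,\|Y_k\|_\infty,\dots,\|Y_{j+1}\|_\infty)$. Let $Z\in\mathbb R^N$ have independent $\mathrm{Lap}(\lambda)$ entries, and let $Z^\circ$ be $Z$ clipped entrywise to $[-R,R]$. For each term of $P_j$, run $Q$ on
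$$\big(v_1/m_j,\dots,v_{k-j}/m_j,\ (Z^\circ/R,0),\dots,(Z^\circ/R,0)\big).$$
Let $\tau$ be the joint transcript. It is $(M\epsilon,M\delta)$-private under an arbitrary change of one coordinate of $Z$.

Let $o(\tau)$ be $m_j^{k-j}R^j$ times the signed sum of the answers. It estimates $P_j(Z^\circ)$ with error $Mm_j^{k-j}R^j\alpha$. By (1),
$$\|P_j(Z)-P_j(Z^\circ)\|\le8MNe^{\epsilon/2}\alpha\,m_j^{k-j}\|Z\|_\infty^j\,\mathbf 1\{\|Z\|_\infty>R\}.$$
For $p\le2k$, a union bound and the memorylessness of the exponential law give
$$\mathbb E\big[\|Z\|_\infty^p\mathbf 1\{\|Z\|_\infty>R\}\big]\le C_kNe^{-R/\lambda}R^p=C_kN^{-2}e^{-\epsilon}R^p.$$
Consequently,
$$\mathbb E\|P_j(Z)-o(\tau)\|^2\le C_k\alpha^2m_j^{2(k-j)}R^{2j},\qquad\mathbb E\|Z\|_\infty^{2k}\le C_kR^{2k}.\tag{2}$$

**Step 4: Fixing a transcript.** Let $\nu^\tau$ be the law of $Z$ given $\tau$. By Proposition 1, it is almost surely a product over users. Let $\nu^{\tau,i}$ be obtained from $\nu^\tau$ by replacing coordinate $i$ with an independent $\mathrm{Lap}(\lambda)$ variable.

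Let $Z'$ be $Z$ with coordinate $i$ resampled in this way. Since $(Z,Z')$ is exchangeable, $(Z',\tau(Z))$ has the law of $(Z,\tau(Z'))$. Conditioning on $(Z,Z')$ and using privacy shows that $(Z,\tau(Z))$ and $(Z',\tau(Z))$ are $(M\epsilon,M\delta)$-close.

Write $\mathsf d(\mu,\mu')$ for the mass of the positive part of $\mu-e^{M\epsilon}\mu'$. The two joint laws have the same $\tau$-marginal, so $\mathsf d$ between them is the average of $\mathsf d$ between their conditional laws. Therefore
$$d(\tau):=\sum_{i=1}^N\big[\mathsf d(\nu^\tau,\nu^{\tau,i})+\mathsf d(\nu^{\tau,i},\nu^\tau)\big]$$
satisfies $\mathbb E\,d(\tau)\le2NM\delta$.

Apply Markov's inequality three times. With probability at least $\frac14$, we have $d(\tau)\le8NM\delta$, and both bounds in (2) hold conditionally on $\tau$ with an extra factor of 4. The collector repeats the simulation until it finds such a $\tau$, and announces $\nu_j=\nu^\tau$.

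**Step 5: Privacy.** For $|t|\le2$, the law $\nu^{\tau,i}$ is $(\epsilon,0)$-close to its translate by $te_i$. Pass from $\nu^\tau$ to $\nu^{\tau,i}$, then to its translate, and then to the translate of $\nu^\tau$. Taking the marginal on the relevant row shows that every row law is admissible with parameters
$$\big((2M+1)\epsilon,\ 8(1+e^{(M+1)\epsilon})NM\delta\big).$$
Composition over $k$ rounds gives the stated strict guarantee.

**Step 6: Accuracy.** We have $m_j\le1+\sum_{h>j}\|Z_h\|_\infty$. The second bound in (2), applied to the earlier rounds, gives $\mathbb Em_j^{2k}\le C_kR^{2k}$. Centering $P_j$ at its mean instead of at $o(\tau)$ costs at most a factor of 2 in $L^2$. By the first bound in (2) and Jensen's inequality,
$$\mathbb E\|\Delta_j\|^2\le C_k\alpha^2R^{2j}\,\mathbb Em_j^{2(k-j)}\le C_k\alpha^2R^{2k}.$$
Since $R=2+6\epsilon^{-1}\ln N$, Theorem 3 completes the proof. ∎

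### A.4 Proof of Proposition 3

All vectors passed to $Q$ lie in $[-1,1]^{N+1}$. The absolute values of the coefficients sum to at most $(5/\theta)^k$, which gives the error bound.

For privacy, it suffices to change one entry $w_{r,i}$ and bound the total variation distance by $\beta/k$. Condition on the masks and angles of the other arguments, and on $U_r,V_r$ outside position $i$. Put
$$S=(U_{r,i},V_{r,i}),\quad\phi=\phi_r,\quad\omega_\phi=(\cos\phi,\sin\phi),\quad\epsilon_2=3^k\epsilon_1,\quad\delta_2=3^k\delta_1.$$

Let $\tau$ collect the transcripts of the runs whose $r$-th argument is $U_r$ or $V_r$. The pair $(S,\tau)$ is independent of $\phi$, and its law does not depend on $w_{r,i}$. The rest of the transcript can be generated from $(\tau,\phi,Y_{r,i})$ in the same way under both inputs. It therefore suffices to compare
$$(\tau,\phi,\langle S,\omega_\phi\rangle)\quad\text{and}\quad(\tau,\phi,\langle S,\omega_\phi\rangle+t),\qquad|t|\le2\theta.\tag{3}$$

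**A bounded density.** Let $K_s$ be the law of $\tau$ given $S=s$, and let $\bar K$ be the marginal law of $\tau$. Any two laws $K_s$ are $(\epsilon_2,\delta_2)$-close, so each is $(\epsilon_2,\delta_2)$-close to $\bar K$. The joint law of $(S,\tau)$ therefore splits into a part of mass at most $\delta_2$ and a part dominated by $e^{\epsilon_2}\,\mathrm{Unif}([-1,1]^2)\otimes\bar K$.

The first part contributes at most $\delta_2$ to the distance in (3). The second has a density $h_\tau(s)\le e^{\epsilon_2}/4$ with respect to $ds\otimes\bar K$, supported on the square. In particular, $\|h_\tau\|_2^2\le e^{2\epsilon_2}/4$.

**Smoothing.** Fix $\tau$ and write $h=h_\tau$. Let $h_\phi$ be the density of the image of $h(s)\,ds$ under $s\mapsto\langle s,\omega_\phi\rangle$. Its Fourier transform at $\zeta$ is $\hat h(\zeta\omega_\phi)$. Plancherel's theorem, the bound $|e^{\mathrm iu}-1|^2\le2|u|$, and polar coordinates give
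$$
\begin{aligned}
\mathbb E_\phi\|h_\phi(\cdot-t)-h_\phi\|_2^2
&=\frac1\pi\int_0^\pi\!\!\int_{\mathbb R}|e^{-2\pi\mathrm i\zeta t}-1|^2\,|\hat h(\zeta\omega_\phi)|^2\,d\zeta\,d\phi\\
&\le4|t|\int_0^\pi\!\!\int_{\mathbb R}|\zeta|\,|\hat h(\zeta\omega_\phi)|^2\,d\zeta\,d\phi\\
&=4|t|\,\|h\|_2^2\le2\theta e^{2\epsilon_2}.
\end{aligned}
$$
The difference $h_\phi(\cdot-t)-h_\phi$ is supported on an interval of length less than 6. By Cauchy–Schwarz, its expected $L^1$ norm is at most $\sqrt{12\theta}\,e^{\epsilon_2}$. Averaging over $\tau$, the distance in (3) is at most $2e^{\epsilon_2}\sqrt\theta+\delta_2=\beta/k$. ∎

### A.5 Proof of Proposition 4

The error bound follows from $w_r=H\sum_{l=0}^LW_{r,l}$ and $\|W_{r,l}\|_\infty\le1$.

Fix neighbors $w,w'$ that differ at position $i$, and condition on the masks at all other positions. Let $\xi\in[-B,B]^{k\times L}$ be the array of mask entries at position $i$. Call $\xi$ *interior* if all its entries have magnitude at most $B-2$. This fails with probability at most $kLe^{-(B-2)/\lambda}=\delta/2$.

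For $1\le l\le L$, let $\sigma_l\xi$ be obtained by adding $w_{r,i}-w'_{r,i}$ to entry $(r,l)$ for every $r$. The executions $(w,\xi)$ and $(w',\sigma_l\xi)$ post the same vectors $W_{r,0}$. Run $b$ has identical inputs in the two executions unless $l$ occurs in $b$. If $l$ does occur, its inputs are neighbors.

**Separating the failures.** Fix an interior $\xi$. Let $K_b$ and $K_b^l$ be the transcript laws of run $b$ in these two executions. Let $K_b^-$ be the largest measure below $K_b$ and all the $K_b^l$. At most $k$ of the laws $K_b^l$ differ from $K_b$, so $K_b^-$ has mass at least $1-k\beta$. Expand
$$\bigotimes_bK_b=\sum_F\mu_F,\qquad\mu_F=\bigotimes_{b\notin F}K_b^-\otimes\bigotimes_{b\in F}(K_b-K_b^-),$$
where $F$ ranges over sets of runs.

The masses of the $\mu_F$ describe a random set that contains each run independently with probability at most $k\beta$. By a union bound, the sets with $|F|>q$ have total mass at most
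$$\big(k\beta(L+1)^k\big)^{q+1}\le2^{-q-1}\le\delta/2.$$

Say that $F$ *avoids* $l$ if $l$ occurs in no $b\in F$. For each $l$,
$$\sum_{F\text{ avoids }l}\mu_F=\bigotimes_{b\ni l}K_b^-\otimes\bigotimes_{b\not\ni l}K_b\le\bigotimes_bK_b^l.$$
A set with $|F|\le q$ avoids at least $L-kq\ge(1-\epsilon/4)L$ values of $l$. Summing over $l$ gives
$$\sum_{|F|\le q}\mu_F\le\frac{e^{\epsilon/2}}L\sum_{l=1}^L\bigotimes_bK_b^l.$$

**Averaging over the masks.** Fix a transcript event. Let $p(\xi)$ and $p'(\xi)$ be its probabilities given $\xi$ under $w$ and $w'$. For interior $\xi$, we have shown that
$$p(\xi)\le\frac{e^{\epsilon/2}}L\sum_lp'(\sigma_l\xi)+\frac\delta2.$$
The density of the masks at $\xi$ is at most $e^{2k/\lambda}=e^{\epsilon/2}$ times their density at $\sigma_l\xi$. Integrate over interior $\xi$, translate the variable in each summand, and add the probability that $\xi$ is not interior. This gives $\mathbb Ep\le e^\epsilon\mathbb Ep'+\delta$. The roles of $w$ and $w'$ are symmetric. ∎

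### A.6 Proof of Theorem 5

**One step.** For targets $(\epsilon,\delta)$, take $L$ from Algorithm 3 and put $\beta=1/(2k(L+1)^k)$. Apply Proposition 3 with $\theta=(\beta/4k)^2e^{-2\cdot3^k\epsilon_1}$. If $k3^k\delta_1\le\beta/2$, the result is $(0,\beta)$-private, and Proposition 4 applies.

Hence there is a constant $c_k>0$ such that $(\epsilon_1,\delta_1)$-privacy can be converted into $(\epsilon,\delta)$-privacy whenever
$$\delta_1\le c_k\big(\epsilon/\ln(2/\delta)\big)^k.\tag{4}$$
The error grows by a factor of at most $(e^{\epsilon_1}\ln(2/\delta)/\epsilon)^{C_k}$. Constant factors are absorbed into the exponent because the base is at least $\ln4>1$.

**Iteration.** Choose $\delta_k^\circ\le\frac12$ so that $d\le c_k/\ln^k(2/d^2)$ for all $0<d\le\delta_k^\circ$. By (4), one step turns any protocol with second parameter $d\le\delta_k^\circ$ into a $(1,d^2)$-private protocol.

Let $d_*$ be the right side of (4) for the final targets. If $\delta_k^\circ>d_*$, start from $d=\delta_k^\circ$ and square until $d\le d_*$. This takes at most $1+\log_2\log_2(1/d_*)$ steps. Each costs a factor of at most $(e\ln(2/d_*^2))^{C_k}$, and the first costs an additional $e^{C_k\epsilon_1}$. The total factor is
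$$e^{C_k\epsilon_1}\exp\big(O_k((\ln\ln(4/d_*))^2)\big)\le C_ke^{C_k\epsilon_1}/d_*.$$
One final step reaches $(\epsilon,\delta)$ within the stated error bound. ∎

### A.7 Proof of Proposition 5

Put $\theta=2^{-k}/(32k)$ and $\eta=2^{k-1}\epsilon\le\theta$. Draw masks $U_r$ with independent entries uniform on $[-\frac12,\frac12]$. Substitute $w_r=((U_r+\theta w_r)-U_r)/\theta$ into $T$, and estimate the $2^k$ terms with the given protocol. The error is at most $(2/\theta)^k\alpha$.

Consider changing only $a=w_{r,i}$, and condition on all mask entries except $s=U_{r,i}$. Half of the runs depend on $s+\theta a$, and the other half depend on $s$. Each half is $(\eta,0)$-private in its scalar argument.

Relative to their laws at argument zero, the two halves have densities $1+u_1$ and $1+u_2$ in $[e^{-\eta},e^\eta]$. Thus $|u_1|,|u_2|\le2\eta$. At a fixed pair of transcripts, the joint density is
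$$\ell(a)=\int_{-1/2}^{1/2}\big(1+u_1(s+\theta a)\big)\big(1+u_2(s)\big)\,ds\ge\tfrac12.$$
When $a$ changes, the integral of $u_1$ changes by at most $8\theta\eta$, because its interval moves by at most $2\theta$. The integral of $u_1u_2$ changes by at most $8\eta^2\le8\theta\eta$. The other terms do not change.

Hence $\ln\ell$ changes by at most $32\theta\eta$. Summing over the $k$ arguments gives privacy loss at most $32k\theta\eta=\epsilon/2$. ∎

### A.8 Proofs of Theorems 1 and 2

Let $C\ge1$ be the constant in the privacy guarantee of Theorem 4.

For Theorem 1, set $\delta_k=4^{-k}\delta_k^\circ$ and apply Proposition 2. Then apply Theorem 5 with targets $(\epsilon/C,\ \delta/(eCN))$, followed by Theorem 4. Multiplying the three error factors gives the claim.

Part 1 of Theorem 2 is Proposition 2 followed by Theorem 4 with $\delta=0$. For part 2, Proposition 2 gives a budget of at most $4^{-k}/(16k)$. Apply Proposition 5 at most $\lceil\log_2(C/\epsilon)\rceil$ times to reach budget $\epsilon/C$. This multiplies the error by at most $(2C/\epsilon)^{C_k}$. Then apply Theorem 4. ∎

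### A.9 Proof of Theorem 6

**Construction.** Let $g_0=1$ and $D_0=1$. For $j\ge1$, set $b_j=sD_{j-1}$ and $D_j=b_jD_{j-1}=s^{2^j-1}$, and define
$$g_j=\sum_{i=1}^{b_j}x_iG_i.$$
Here $G_1,\dots,G_{b_j}$ are copies of $g_{j-1}$ on disjoint variables, and the $x_i$ are new variables held by user $j$. The statistic is $g_k$. It has $\sum_{j=1}^kD_k/D_{j-1}\le2D_k$ variables.

We have $|g_j|\le D_j$ on the cube. For uniform signs, $\mathbb Eg_j^4\le3\mathbb E(\sum_iG_i^2)^2\le3b_j^2\,\mathbb Eg_{j-1}^4$, so $\mathbb Eg_j^4\le3^jD_j^2$.

**Upper bound.** In round $j$, for each copy of $g_j$, user $j$ posts
$$\sum_ix_i\hat G_i+\mathrm{Lap}\big(2\max_i|\hat G_i|/\epsilon\big).$$
The $\hat G_i$ are the previous round's estimates, with $\hat G_i=1$ in the first round. Scaling to the previous maximum follows [5]. Each weight enters one of its holder's messages, so this provides strict $(\epsilon,0)$-edge LDP.

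The estimates are unbiased and independent across copies. Let $V_j$ be their worst-case variance at level $j$, with $V_0=0$. Since $\mathbb E\max_i\hat G_i^2\le2D_{j-1}^2+2b_jV_{j-1}$,
$$V_j\le b_jV_{j-1}+\frac{16}{\epsilon^2}\big(D_{j-1}^2+b_jV_{j-1}\big).$$
Using $D_{j-1}^2=D_j/s$, induction gives $V_j\le(33/\epsilon^2)^jD_j/s$.

**Lower bound.** Let all variables be independent uniform signs. We prove by induction that there is $c_j\in(0,1]$, depending only on $j$ and $\epsilon$, such that every $(\epsilon,c_j)$-private protocol with $j-1$ rounds satisfies
$$\mathbb E\operatorname{Var}(g_j\mid\text{transcript})\ge c_jD_j.$$
Extra users without inputs are allowed. For $j=1$, take $c_1=1$. For $j\ge2$, set
$$p=\frac{c_{j-1}^2}{4\cdot3^{j-1}},\qquad c_j=\frac{e^{-\epsilon}c_{j-1}p}{16}.$$

Let $\pi$ be the transcript just before the users' last messages, and let $\mathsf m$ be the last message of user $j$. Write $x=(x_i)$ and $G=(G_i)$, and put
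$$\Sigma=\operatorname{Cov}(x\mid\pi,\mathsf m),\qquad\Gamma=\mathbb E[GG^\top\mid\pi].$$
Given $\pi$, the pair $(x,\mathsf m)$ is independent of the other users' inputs and last messages. Revealing $G$ can only reduce the expected variance, so
$$\mathbb E\operatorname{Var}(g_j\mid\text{transcript})\ge\mathbb E[G^\top\Sigma G]=\mathbb E\operatorname{tr}(\Sigma\Gamma).\tag{5}$$
Let $O_i$ denote all variables outside the $i$-th copy of $g_{j-1}$, and define
$$v_i=\mathbb E\big[\operatorname{Var}(G_i\mid\pi,O_i)\,\big|\,\pi\big],\qquad u_i=\mathbb E\big[\operatorname{Var}(x_i\mid\pi,\mathsf m,x_{-i})\,\big|\,\pi,\mathsf m\big].$$

*Many $v_i$ are large.* With $O_i$ fixed, $\pi$ is the transcript of a private $(j-2)$-round protocol on copy $i$. Since $c_j\le c_{j-1}$, induction gives $\mathbb Ev_i\ge c_{j-1}D_{j-1}$. Also $\mathbb Ev_i^2\le\mathbb EG_i^4\le3^{j-1}D_{j-1}^2$. By the Paley–Zygmund inequality, $v_i\ge v:=c_{j-1}D_{j-1}/2$ with probability at least $p$.

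*Almost all $u_i$ are large.* Fix $x_{-i}$, and let $\mu_\pm$ be the laws of $(\pi,\mathsf m)$ given $x_i=\pm1$. Let $S$ be the set where the density of $\mu_+$ exceeds $2e^\epsilon$ times that of $\mu_-$. Privacy gives $\mu_+(S)\le\mu_+(S)/2+c_j$. Thus $\mu_+(S)\le2c_j$ and $\mu_-(S)\le c_j$.

By symmetry, the posterior odds of $x_i$ lie in $[e^{-\epsilon}/2,\,2e^\epsilon]$ except with probability $3c_j$. For such odds, the posterior variance is at least $e^{-\epsilon}/2$. Markov's inequality then gives $u_i\ge u:=e^{-\epsilon}/4$ except with probability $6c_j\le p/2$.

*Combining the two bounds.* Let $I=\{i:u_i\ge u,\ v_i\ge v\}$, so that $\mathbb E|I|\ge pb_j/2$. Fix $(\pi,\mathsf m)$, which determines $I$, and suppose $I$ is nonempty. Let $\Gamma'$ be the conditional covariance matrix of $G-\mathbb E[G\mid\pi,(G_i)_{i\notin I}]$. Then $\Gamma'\preceq\Gamma$, and $\Gamma'$ vanishes outside $I\times I$.

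A Gram determinant is the product of the squared distances of each vector from the span of its predecessors. For the principal submatrix $\Gamma'_I$, the $i$-th factor is the MSE of a predictor of $G_i$ from $\pi$ and the other $G_{i'}$. These are functions of $(\pi,O_i)$, so the factor is at least $v_i$. Hence $\det\Gamma'_I\ge v^{|I|}$. The same argument gives $\det\Sigma_I\ge u^{|I|}$.

Applying the AM–GM inequality to the eigenvalues of $\Sigma_I^{1/2}\Gamma'_I\Sigma_I^{1/2}$ gives
$$\operatorname{tr}(\Sigma\Gamma)\ge\operatorname{tr}(\Sigma_I\Gamma'_I)\ge|I|\,(\det\Sigma_I\det\Gamma'_I)^{1/|I|}\ge|I|\,uv.$$
By (5), the expected posterior variance is at least $uvpb_j/2=c_jD_j$. This completes the induction. The worst-case MSE is at least the expected posterior variance, which proves part 2.

**Undirected graphs.** Realize each variable as an edge from its holder to a new leaf, with $-1$ and $+1$ meaning absent and present. The upper bound does not use the leaves. In any protocol, a holder can simulate her leaves without changing the transcript or the number of rounds, so the lower bound also applies. ∎
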